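# Necessary and Sufficient Symmetry Conditions for Online Learning With Partially Exchangeable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which permutation groups can replace exchangeability in online learning. The data are invariant in law under a finite group and are revealed in an arbitrary, data-independent order. We define the cyclic depth of the group action, which is small when the action is built from a few layers of cyclic shifts, up to subgroups of small index. When the depth diverges, every bounded-loss problem that is learnable from i.i.d. data is learnable online, and a binary class is learnable if and only if its VC dimension is finite. When the depth does not diverge, a binary class is learnable if and only if its Littlestone dimension is finite, as if there were no symmetry at all.

## 1 Introduction

Consider examples $Z_\omega=(X_\omega,Y_\omega)$ attached to the sites $\omega$ of a set $\Omega$ of size $n$. The sites may be dates, points of a lattice, or pairs of users in a network. They are revealed one at a time, and each label must be predicted before it is seen. We know only that the law of the data is invariant under a group $G$ of permutations of $\Omega$. We ask when a hypothesis class can be learned with $o(n)$ mistakes.

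Two cases are classical. If $G$ contains all permutations, the learnable classes are those of finite VC dimension (Vapnik and Chervonenkis, 1971; Haussler et al., 1994). If $G$ is trivial, they are those of finite Littlestone dimension (Littlestone, 1988), which excludes even thresholds on the line. This paper settles all the cases in between. Every sequence of groups behaves like one of the two extremes, and an algebraic parameter, the cyclic depth, decides which.

Our learner uses the group to spread a single leave-one-out experiment over several rounds. It looks for $k$ images of one $k$-tuple of sites such that, in the $i$-th image, every site except the $i$-th has been revealed. The total expected loss at the $k$ missing sites is then exactly a leave-one-out loss. The main work is to show that such configurations cover almost all sites, in any order of arrival, unless the depth is small.

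Our results belong to the literature on weakening the random-order model. Bernasconi et al. (2025) show that the VC dimension governs online classification under a uniformly random order. Kesselheim et al. (2015) ask which non-uniform orders preserve random-order guarantees and study this for secretary problems; see also Gupta and Singla (2020, Section 5.2). We answer the corresponding question for learnability when an arbitrary schedule is shuffled by a group. The usual round-by-round leave-one-out argument is not available here. To hold within a constant factor for all cost functions, it needs an order with $\Omega(n)$ bits of entropy (Knudsen and Thorup, 2017), whereas some of our successful groups have only $n$ elements. Coregliano and Malliaris (2024) develop PAC learning for one family of symmetries, those of exchangeable arrays. To our knowledge, no characterization for general groups was known.

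The proofs borrow several techniques. Averaging over a group is the standard argument for randomization tests (Hoeffding, 1952), and Chernozhukov et al. (2018) and Dobriban and Yu (2023) apply it to prediction sets under general groups. We also use the density increment strategy of Roth (1953) and the eigenvalue multiplicity argument as it appears in Gowers (2008). The alternative between pseudorandomness and towers of rotations is a finite relative of the structure theory of Furstenberg (1977).

Section 2 gives the model, the algorithm, the definition of cyclic depth, and examples. Section 3 states the results, and Section 4 concludes. The proofs are collected in the appendix.

## 2 Online Learning for Partially Exchangeable Data

### 2.1 Learning by Reserving Sites

The learner knows $\Omega$ and $G$. An adversary fixes an array of examples $z=(z_\omega)_{\omega\in\Omega}$ and an order of arrival $\omega_1,\dots,\omega_n$. A uniform $\gamma\in G$ is then drawn, and we set $Z_\omega=z_{\gamma\omega}$. The law of $Z$ is $G$-invariant. Conversely, every $G$-invariant law is a mixture of laws of this form, since an independent uniform element of $G$ leaves it unchanged. Our upper bounds therefore hold for all invariant laws.

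In round $t$, the learner is told $\omega_t$, chooses a possibly random predictor $f_t$, observes $Z_{\omega_t}$, and incurs the loss $\ell(f_t,Z_{\omega_t})\in[0,1]$. The regret against a class $\mathcal H$ is
$$
R=E\sum_{t=1}^n\ell(f_t,Z_{\omega_t})-\inf_{h\in\mathcal H}\sum_{\omega\in\Omega}\ell(h,z_\omega).
$$
In binary classification, $\ell(f,(x,y))=\mathbf 1\{f(x)\ne y\}$, and $f_t$ need not belong to $\mathcal H$. The array is *realizable* if some $h\in\mathcal H$ labels it correctly. In that case, $R$ is the expected number of mistakes.

Fix $k\ge2$ and a batch rule $\mathcal A$ that maps $k-1$ examples to a predictor. Let $e_k\ge0$ be such that, for all tuples of examples $w=(w_1,\dots,w_k)$ and all $h\in\mathcal H$,
$$
\frac1k\sum_{i=1}^k\big[E\,\ell(\mathcal A(w_{-i}),w_i)-\ell(h,w_i)\big]\le e_k, \tag{1}
$$
where $w_{-i}$ omits the $i$-th example. For realizable arrays, we require (1) only for realizable tuples. We use two choices of $\mathcal A$.

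* If $\mathcal H$ has VC dimension $d$, the one-inclusion rule makes at most $d$ leave-one-out errors on any realizable tuple (Haussler et al., 1994). Thus we may take $e_k=d/k$ in the realizable case.
* Suppose that some rule has expected excess risk at most $\varepsilon(m)$ from $m$ i.i.d. examples, under every finitely supported distribution. Let $\mathcal A$ run it on $m$ draws with replacement from $w_{-i}$. These can be coupled with $m$ draws from all of $w$, with failure probability at most $m/k$. Thus we may take $e_k=\varepsilon(m)+m/k$. We call the problem *i.i.d. learnable* if $\varepsilon(m)\to0$ is possible.

A *$k$-square* is an array of sites of the form
$$
a_{ij}=g_is_j,\qquad g_1,\dots,g_k\in G,\quad s_1,\dots,s_k\in\Omega,
$$
whose diagonal entries $a_{11},\dots,a_{kk}$ are distinct. Algorithm 1 uses the diagonal entries as test sites and the rest of each row as training sites.

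> **Algorithm 1: Learning by Reservation**
>
> **Input:** group $G$, integer $k\ge2$, batch rule $\mathcal A$.
>
> For $t=1,\dots,n$:
>
> 1. While some $k$-square has all its off-diagonal sites revealed and all its diagonal sites unrevealed and unreserved, take the first such square in a fixed list. Reserve each $a_{ii}$, and assign it the training sites $(a_{ij})_{j\ne i}$.
> 2. Receive $\omega_t$. If it is reserved, apply $\mathcal A$ to the examples at its training sites. Otherwise, use any predictor.
> 3. Observe $Z_{\omega_t}$.

The algorithm does not need to know the order in advance. We write $U$ for the set of sites that are never reserved. The reservations, and hence $U$, depend on the order but not on the data.

### 2.2 Measuring Groups $G$ by Their Cyclic Depth

Fix a site $\omega$. Consider a chain of subgroups
$$
G=G_0\ge G_1\ge\dots\ge G_q
$$
in which $G_q$ fixes $\omega$. We call the step from $G_{i-1}$ to $G_i$ a *shift step* if

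* $G_i$ is normal in $G_{i-1}$ with cyclic quotient, and
* $G_i$ contains every element of $G_{i-1}$ that fixes $\omega$.

In a shift step, the orbit $G_{i-1}\omega$ splits into blocks that $G_{i-1}$ shifts cyclically, and $G_i\omega$ is one of the blocks. A shift step costs $1$, however many blocks there are. Any other step costs $\log_2[G_{i-1}:G_i]$.

The *cyclic depth* $L(\omega)$ is the least total cost of such a chain. The definition applies to any action of a finite group. By conjugation, the depth is constant on orbits. Passing directly to the stabilizer of $\omega$ gives
$$
L(\omega)\le\log_2|G\omega|. \tag{2}
$$

A sequence of permutation groups with $n\to\infty$ is *deep* if, for every constant $C$, the fraction of sites with $L(\omega)\le C$ tends to zero.

### 2.3 Examples

#### 2.3.1 Periodic Time Series and Random Fields

Let an abelian group act on itself by translation, and let $r$ be its least number of generators. Then the depth is exactly $r$. Indeed, $r$ shift steps reach the trivial group. Conversely, a step of cost $c$ lowers the least number of generators by at most $c$. This is clear for a shift step. For other steps, it holds because adjoining a new generator at least doubles the order of a subgroup.

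Thus a stationary series of period $n$ has depth one, and a stationary field on the torus $\mathbb Z_m^r$ has depth $r$ for every $m\ge2$. The groups $\mathbb Z_{2^r}$ and $\mathbb Z_2^r$ have the same size, but only the second sequence is deep.

#### 2.3.2 Networks and Affine Symmetries

In an exchangeable network, the sites are the pairs of $m$ vertices and $G$ relabels the vertices. Corollary 1 below shows that this sequence is deep.

Next, let $G$ consist of the maps $x\mapsto ax+b$ on $\mathbb F_p$, with $p$ prime and $a$ in a multiplicative subgroup of order $m$. Passing to the translations and then taking a shift step gives depth at most $1+\log_2m$. For $m>1$, the first step is not a shift step, although its quotient is cyclic, because it discards elements that fix the site. By Corollary 1, the sequence is deep if and only if $m\to\infty$.

### 2.4 Computational Considerations

Step 1 of Algorithm 1 can be done by enumerating the $n^k$ tuples $(s_1,\dots,s_k)$. For each tuple, one lists the admissible diagonal entries of every row and looks for distinct representatives. For fixed $k$, this takes time polynomial in $n$ and $|G|$. We make no claim of efficiency when $k$ grows.

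The search cannot be replaced by an arbitrary choice of a consistent hypothesis. Let any group act on itself, let $z_\omega=(\omega,0)$, and let $\mathcal H$ consist of the empty set and the singletons. The first round reveals $\gamma$. From then on, the singleton $\{\gamma\omega_t\}$ is known to the learner, is consistent with the past, and is wrong in round $t$.

## 3 Theory: General Results on Learnability Under Group Invariance

We first bound the regret in terms of the number of unreserved sites, and then bound this number in terms of the depth. A converse for small depth completes the characterization.

### 3.1 Finite-Sample Guarantees

**Theorem 1 (General Regret Bound).** *For every group, array and order, Algorithm 1 with a rule satisfying (1) has*
$$
R\le ne_k+|U|.
$$

The next theorem is the main technical result. It is purely combinatorial.

**Theorem 2 (Large Depth Implies Few Unreserved Sites).** *Let $O$ be an orbit of $G$ with at least two sites, and let $L$ be its cyclic depth. For every order and every $k\ge2$,*
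$$
\frac{|U\cap O|}{|O|}\le10\,L^{-1/(6k+6)}. \tag{3}
$$
*Moreover, let $D_0$ be the least dimension of a nonzero $G$-invariant space of complex functions on $O$ with mean zero. Then*
$$
\frac{|U\cap O|}{|O|}\le10\,D_0^{-1/(2k+2)}. \tag{4}
$$

For a transitive group of large depth $L$, take $k+1=\lfloor\log L/(6\log\log L)\rfloor$. A class of VC dimension $d\ge1$ is then learned in the realizable case with
$$
O\!\left(dn\,\frac{\log\log L}{\log L}\right) \tag{5}
$$
expected mistakes. The same bound holds with $D_0$ in place of $L$.

### 3.2 Characterization of Learnability

Recall that $\mathcal H$ has Littlestone dimension at least $n$ if there are points $x(b_1,\dots,b_{j-1})$, indexed by the binary strings of length less than $n$, with the following property. For every $b\in\{0,1\}^n$, some $h\in\mathcal H$ satisfies $h(x(b_1,\dots,b_{j-1}))=b_j$ for all $j\le n$.

**Theorem 3 (Small Depth Implies Many Mistakes).** *For every $G$, there is an order with the following property. If $\mathcal H$ has Littlestone dimension at least $n$, then every learner has*
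$$
R\ge\frac12\sum_{\omega\in\Omega}4^{-L(\omega)}
$$
*on some realizable array. This holds even if the learner is given the order and $\gamma$ in advance.*

Call a problem *learnable* under a sequence of groups if some sequence of learners has $R\le o(n)$, uniformly over arrays and orders.

**Theorem 4 (General Characterization).** *Consider any sequence of finite permutation groups with $n\to\infty$.*

1. *If the sequence is deep, then every i.i.d. learnable problem with loss in $[0,1]$ is learnable. A binary class is learnable if and only if its VC dimension is finite.*
2. *If the sequence is not deep, then a binary class is learnable if and only if its Littlestone dimension is finite.*

*The claims about binary classes hold both for realizable arrays and for arbitrary arrays.*

In particular, no symmetry assumption of this kind produces a family of learnable classes strictly between the Littlestone classes and the VC classes. If a sequence of groups makes thresholds learnable, then it does so for every i.i.d. learnable problem with bounded loss, including multiclass and regression problems.

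### 3.3 Primitive Groups and Regular Actions

A transitive group is *primitive* if it preserves no nontrivial partition of the sites. For such groups, the criterion is simpler.

**Corollary 1 (Primitive Groups).** *A sequence of primitive groups with $n\to\infty$ is deep if and only if the least index of an abelian normal subgroup tends to infinity.*

This covers both examples of Section 2.3.2. For $m\ge5$, the symmetric group on $m$ vertices is primitive on pairs and has no nontrivial abelian normal subgroup. The affine groups are primitive because $p$ is prime, and their least index is $m$.

The bound (5) is much larger than the $O(d\log n)$ mistakes that are possible under full exchangeability. A loss of this kind cannot be avoided.

**Theorem 5 (Slow Rates for Regular Actions).** *Let a group of order $n$ act on itself by left multiplication. There are an order and a class of VC dimension less than $2(\lceil4\log_2n\rceil+2)^2$ such that every learner has $R\ge n/4$ on some realizable array.*

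For example, $\mathrm{PSL}_2(\mathbb F_p)$ acting on itself has $n\le p^3$ and $D_0\ge(p-1)/2$ (see Gowers, 2008). All classes with $d=o(\log n/\log\log n)$ can then be learned with $o(n)$ mistakes, while some class with $d=O(\log^2n)$ cannot.

## 4 Conclusion

We have characterized the permutation groups under which statistical learnability carries over to online prediction in an arbitrary order. The only obstruction is a non-vanishing fraction of sites of bounded cyclic depth.

The characterization is exact, but our rates in terms of the depth do not match. The exponential form of Theorem 3 is unavoidable, since the full symmetric group has depth at most $\log_2n$ and permits $O(d\log n)$ mistakes. Theorem 5, applied to $\mathbb Z_2^r$, shows that the factor $\log\log L/\log L$ in (5) cannot be replaced by $o(L^{-2})$. We do not know whether it can be replaced by a negative power of $L$.

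## A Proof of Theorem 1

Fix $h\in\mathcal H$ and a square $a_{ij}=g_is_j$ chosen by the algorithm. The square does not depend on $\gamma$. Since $\gamma g_i$ is uniform on $G$, each row $(Z_{a_{ij}})_{j\le k}=(z_{\gamma g_is_j})_{j\le k}$ has the same law as $W=(z_{\gamma s_j})_{j\le k}$. The expected loss of the learner minus that of $h$, summed over the diagonal, therefore equals
$$
E\sum_{i=1}^k\big[\ell(\mathcal A(W_{-i}),W_i)-\ell(h,W_i)\big],
$$
which is at most $ke_k$ by (1).

The chosen diagonals are disjoint, so there are at most $n/k$ of them. Each site of $U$ contributes at most one. Finally, $\sum_\omega\ell(h,Z_\omega)=\sum_\omega\ell(h,z_\omega)$. Taking the supremum over $h$ proves the claim. ∎

## B Proof of Theorem 2

We use the Jordan–Schur theorem in the following form (Curtis and Reiner, 1962, §36). *Every finite subgroup of $\mathrm{GL}_D(\mathbb C)$ has an abelian normal subgroup of index at most $J(D)=(\sqrt{8D}+1)^{2D^2}$.* Since $\sqrt{8D}+1\le4^D$, we have $\log_2J(D)\le4D^3$.

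Call a $k$-square *ordered* if every diagonal site arrives after every off-diagonal site. The set $U$ contains no ordered $k$-square. Otherwise, in the round in which its first diagonal site arrives, the loop in Algorithm 1 would have stopped while this square was still eligible.

In Steps 1 and 2, a subgroup $H\le G$ acts transitively on a set $B\subseteq\Omega$, with depth $L(H,B)$. Let $\mu$ be the uniform distribution on $B$. Let $T\subseteq B$ have density $\tau=\mu(T)>0$, and put $f=\mathbf 1_T-\tau$. All $L^2$ spaces are complex and use uniform probability measures. Define
$$
K:L^2(B)\to L^2(H),\qquad Ku(g)=E_{s\sim\mu}\,f(gs)u(s),
$$
and let $\lambda$ be the operator norm of $K$.

**Step 1:** We show that $T$ contains an ordered $k$-square if
$$
|T|\ge4k^3\qquad\text{and}\qquad\lambda\le\frac{\tau^{k+1}}{8k^6}. \tag{6}
$$

Let $a=\lfloor|T|/(4k^3)\rfloor$, and let $A$ consist of the last $ka$ sites of $T$ to arrive. Split $A$ into sets $A_1,\dots,A_k$ of size $a$. Then $|A|/|T|\le1/(4k^2)$ and $\alpha:=\mu(A_i)\ge\tau/(8k^3)$.

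For each $i$, define a law $Q_i$ on $B^k$ as follows. Independently and uniformly, draw $g\in H$, $x_i\in A_i$, and $x_j\in T\setminus A$ for $j\ne i$. Output $(g^{-1}x_1,\dots,g^{-1}x_k)$. Define $Q_i'$ in the same way with $T$ in place of $T\setminus A$. Coupling the coordinates gives
$$
\mathrm{TV}(Q_i,Q_i')\le(k-1)\frac{|A|}{|T|}<\frac1{4k}. \tag{7}
$$

The density of $Q_i'$ with respect to $\mu^k$ is
$$
q_i(s)=E_g\Big[\frac{\mathbf 1_{A_i}(gs_i)}{\alpha}\prod_{j\ne i}\frac{\mathbf 1_T(gs_j)}{\tau}\Big].
$$
Let $g,g'$ be independent and uniform on $H$. Then $\int q_i^2\,d\mu^k=E[wr^{k-1}]$, where
$$
w=\frac{\mu(g^{-1}A_i\cap g'^{-1}A_i)}{\alpha^2},\qquad
r=\frac{\mu(g^{-1}T\cap g'^{-1}T)}{\tau^2}=1+\frac{c}{\tau^2},\qquad
c=K(f\circ g')(g).
$$
Transitivity gives $Ew=1$. We also have $0\le w\le1/\alpha$, $0\le r\le1/\tau$, and $Ec^2\le\lambda^2\|f\|^2\le\lambda^2$. Hence
$$
\int q_i^2\,d\mu^k-1=E[w(r^{k-1}-1)]
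\overset{\text{(i)}}{\le}\frac{k-1}{\alpha\tau^k}E|c|
\le\frac{8k^4\lambda}{\tau^{k+1}}
\overset{\text{(ii)}}{\le}\frac1{k^2},
$$
where (i) uses $|r^{k-1}-1|\le(k-1)\tau^{-(k-2)}|r-1|$ and (ii) uses (6). By the Cauchy–Schwarz inequality, $\mathrm{TV}(Q_i',\mu^k)\le1/(2k)$.

Together with (7), this shows that the complement of the support of $Q_i$ has $\mu^k$-measure less than $1/k$. Some tuple $s$ therefore lies in all $k$ supports. For each $i$, there is then a $g_i\in H$ with $g_is_i\in A_i$ and $g_is_j\in T\setminus A$ for all $j\ne i$. The array $(g_is_j)$ is an ordered $k$-square in $T$.

**Step 2:** Suppose that $\lambda>0$. We find an integer $D\ge1$, a subgroup $N\le H$, and an $N$-orbit $C\subseteq B$ such that
$$
\frac{|T\cap C|}{|C|}\ge\tau+D\lambda^2
\qquad\text{and}\qquad
L(H,B)\le5D^3+L(N,C). \tag{8}
$$

Let $V=\{u:\|Ku\|=\lambda\|u\|\}$ be the top eigenspace of $K^*K$, and let $D=\dim V$. For $h\in H$, we have $K(u\circ h)(g)=Ku(gh^{-1})$. Thus $V$ is $H$-invariant, and the orthogonal projection $P_V$ commutes with the action. For an orthonormal basis $u_1,\dots,u_D$ of $V$,
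$$
D\lambda^2=\sum_{j=1}^DE_g|\langle u_j,f\circ g\rangle|^2=E_g\|P_V(f\circ g)\|^2=\|P_Vf\|^2. \tag{9}
$$

By the Jordan–Schur theorem, some subgroup $H_1\le H$ of index at most $J(D)$ acts on $V$ by commuting unitary operators. Diagonalize them simultaneously. We obtain a basis $v_1,\dots,v_D$ of $V$ and homomorphisms $\chi_j:H_1\to\mathbb C^\times$ such that
$$
v_j(hs)=\chi_j(h)v_j(s),\qquad h\in H_1,\ s\in B. \tag{10}
$$
For $s\in B$, define
$$
N_s=\{h\in H_1:\chi_j(h)=1\text{ for all }j\text{ with }v_j(s)\ne0\}.
$$
By (10), $N_s$ depends only on the $H_1$-orbit of $s$. Hence the orbits $N_ss$, which we call cells, partition $B$. Also by (10), every function in $V$ is constant on every cell.

Let $\bar\tau(s)$ be the density of $T$ in the cell of $s$. The function $\bar\tau-\tau$ is the projection of $f$ onto the functions that are constant on cells. This space contains $V$, so (9) gives
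$$
D\lambda^2\le E\bar\tau^2-\tau^2\le\tau\big(\max_s\bar\tau(s)-\tau\big).
$$
Choose a maximizer $s$, and set $N=N_s$ and $C=Ns$. The first part of (8) follows because $\tau\le1$.

For the second part, pass from $H$ to $H_1$ at cost at most $4D^3$. Then intersect, one at a time, with the kernels of those $\chi_j$ for which $v_j(s)\ne0$. Each new subgroup is normal in the previous one. The quotient is isomorphic to a finite subgroup of $\mathbb C^\times$ and so is cyclic. By (10), every element of $H_1$ that fixes $s$ lies in all these kernels. We therefore reach $N$ in at most $D$ shift steps for the site $s$. The total cost is at most $4D^3+D\le5D^3$, which proves (8).

**Step 3:** We prove (3). Let $\delta=|U\cap O|/|O|$, which we may assume to be positive. Put $\lambda_0=\delta^{k+1}/(8k^6)$.

Start from $(H,B,T)=(G,O,U\cap O)$. As long as $\lambda>\lambda_0$, replace this triple by the triple $(N,C,T\cap C)$ from Step 2. Let $D_1,D_2,\dots$ be the integers that arise. The density of $T$ stays in $[\delta,1]$, so (8) gives $\sum_iD_i\le\lambda_0^{-2}$. In particular, the process stops.

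The final triple has $\lambda\le\lambda_0\le\tau^{k+1}/(8k^6)$. Its set $T$ lies in $U$ and so contains no ordered $k$-square. Step 1 then forces $|T|<4k^3$, and therefore $|B|<4k^3/\delta\le1/\lambda_0$. By (8) and (2),
$$
L\le5\sum_iD_i^3+\log_2|B|\le5\lambda_0^{-6}+\log_2(1/\lambda_0)\le6\lambda_0^{-6}.
$$
Rearranging gives
$$
\delta^{k+1}\le8\cdot6^{1/6}k^6L^{-1/6}\le11k^6L^{-1/6}\le10^{k+1}L^{-1/6}.
$$
The last inequality is checked directly for $k=2,3$, and it follows by induction for larger $k$ because $(4/3)^6<10$. This proves (3).

**Step 4:** We prove (4), using only the initial triple. If $\lambda>0$, then $V$ is orthogonal to the constants, because $K1=0$. Thus $D\ge D_0$, and (9) gives $\lambda\le D_0^{-1/2}$. This also holds if $\lambda=0$.

Since (6) fails, either $\delta^{k+1}<8k^6D_0^{-1/2}$ or $\delta<4k^3/|O|$. The second inequality implies the first, because $\delta\le1$ and $1\le D_0\le|O|$. Now (4) follows from $8k^6\le10^{k+1}$. ∎

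## C Proof of Theorem 3

A *ranking* is a second linear order on the sites. Given an order of arrival and a ranking, call round $t$ a *record* if $\gamma\omega_t$ ranks above all of $\gamma\omega_1,\dots,\gamma\omega_{t-1}$. The first round is always a record.

**Step 1:** We construct an order and a ranking with at least $\sum_\omega4^{-L(\omega)}$ records in expectation.

Fix $\omega$. For $H\le G$, consider the action of $H$ on $H\omega$, with $\gamma$ uniform on $H$. Let $\rho(H)$ be the largest expected fraction of records, over all orders and rankings of $H\omega$. If $H$ fixes $\omega$, then $\rho(H)=1$. We compare $\rho(H)$ with $\rho(N)$ for a step $H\ge N$. Write $B=N\omega$, and fix an order and a ranking of $B$ that attain $\rho(N)$.

First, let $[H:N]=b$. Let $B$ arrive first, in its fixed order, and extend its ranking to $H\omega$ in any way. With probability $1/b$, we have $\gamma\in N$, and $\gamma$ is then uniform on $N$. The expected number of records is thus at least $\rho(N)|B|/b$. Since $|B|\ge|H\omega|/b$,
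$$
\rho(H)\ge b^{-2}\rho(N)=4^{-\log_2b}\rho(N). \tag{11}
$$

Next, suppose that the step is a shift step. Let $\sigma N$ generate $H/N$, which has order $m$. The blocks $B,\sigma B,\dots,\sigma^{m-1}B$ cover $H\omega$. They are disjoint because $N$ contains the stabilizer of $\omega$ in $H$. Identify the site $\sigma^jx$ with the pair $(j,x)$, where $0\le j<m$ and $x\in B$. Define both the order and the ranking lexicographically, using those of $B$ in the second coordinate.

Write $\gamma=\sigma^a\nu$, where $a\in\{0,\dots,m-1\}$ and $\nu\in N$ are independent and uniform. Then
$$
\gamma\sigma^jx=\sigma^{a+j}\nu_jx,\qquad\nu_j=\sigma^{-j}\nu\sigma^j,
$$
and $\nu_j$ is uniform on $N$ and independent of $a$. If $a+j\le m-1$, the image of block $j$ ranks above the images of all earlier blocks. Conditionally on such an $a$, block $j$ therefore contributes $\rho(N)|B|$ records in expectation. At least half of the $m^2$ pairs $(a,j)$ satisfy $a+j\le m-1$, so
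$$
\rho(H)\ge\rho(N)/2. \tag{12}
$$

Applying (11) and (12) along a cheapest chain gives $\rho(G)\ge4^{-L(\omega)}$. Finally, let the orbits of $G$ arrive one after another, and rank later orbits above earlier ones. Every record within an orbit is then a record overall.

**Step 2:** We turn records into mistakes. Draw $b$ uniformly from $\{0,1\}^n$, independently of $\gamma$. Give the site with the $j$-th lowest rank the example
$$
\big(x(b_1,\dots,b_{j-1}),\,b_j\big).
$$
This array is realizable. Condition on $\gamma$, and consider a record round in which $\gamma\omega_t$ has rank $j$. The current feature and all earlier examples are functions of $b_1,\dots,b_{j-1}$, while the current label is $b_j$. The learner thus errs with probability $1/2$. Averaged over $b$, the expected number of mistakes is at least half the expected number of records. Some fixed $b$ attains this bound. ∎

## D Proofs of Theorem 4 and Corollary 1

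**Proof of the first claim of Theorem 4.** Suppose that the sequence is deep. For each fixed $k$, summing (3) over orbits shows that $|U|/n\to0$, uniformly over orders. The same then holds for some sequence $k\to\infty$ that grows slowly enough. For an i.i.d. learnable problem, take $m=\lfloor\sqrt k\rfloor$, so that $e_k=\varepsilon(m)+m/k\to0$. Theorem 1 gives $R\le o(n)$.

Classes of finite VC dimension are i.i.d. learnable with arbitrary labels (Vapnik and Chervonenkis, 1971). If the VC dimension is infinite, place $n$ shattered points on the sites and give them independent fair labels. The array is realizable, and every learner makes $n/2$ mistakes in expectation.

**Proof of the second claim of Theorem 4.** If the sequence is not deep, then $n^{-1}\sum_\omega4^{-L(\omega)}$ is bounded away from zero along a subsequence. By Theorem 3, no class of infinite Littlestone dimension is learnable, even on realizable arrays. A class of finite Littlestone dimension $d'$ admits expected regret $O(\sqrt{d'n\log n})$ on every fixed sequence of examples (Ben-David et al., 2009). Conditioning on $\gamma$ shows that it is learnable under any groups. ∎

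**Proof of Corollary 1.** We use two standard facts. A nontrivial normal subgroup of a primitive group is transitive, because its orbits form an invariant partition. A transitive abelian permutation group acts regularly and so has order $n$.

Suppose that $G$ has an abelian normal subgroup $N$ of index at most $b$. If $N$ is trivial, then $L\le\log_2b$. Otherwise, take a nonidentity element of $N$. It has at most $b$ conjugates in $G$, and they generate a nontrivial normal subgroup $N'\le N$. Both $N'$ and $N$ have order $n$, so they are equal. Thus $N$ acts regularly and has at most $b$ generators. By Section 2.3.1, $L\le\log_2b+b$. Hence the sequence is not deep if the least index stays bounded along a subsequence.

Conversely, suppose that the least index tends to infinity. The group acts faithfully on every nonzero invariant space of mean-zero functions. Indeed, a nontrivial kernel would be transitive, and all functions in the space would then be constant and hence zero. By the Jordan–Schur theorem, the least index is at most $J(D_0)$, so $D_0\to\infty$. Theorem 1 and (4) now show that thresholds are learnable on realizable arrays. Thresholds have infinite Littlestone dimension, so the sequence is deep by Theorem 4. ∎

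## E Proof of Theorem 5

Put $j=\lceil4\log_2n\rceil+2$ and $m=j^2$.

**Step 1:** We find $T\subseteq G$ with $|T|\ge n/2$ that contains no product set $AB$ with $|A|=|B|=m$. The argument follows the usual bound for cliques in random Cayley graphs (Alon and Orlitsky, 1995).

Given such $A$ and $B$, draw $a_1,\dots,a_j\in A$ and $b_1,\dots,b_j\in B$ independently and uniformly. Two products $a_ub_v$ with different index pairs coincide with probability at most $1/m$. The expected number of coinciding pairs is thus at most $j^4/(2m)=j^2/2$. Hence some choice of the two sequences has at least $j^2/2$ distinct products.

Now let $T$ be a uniformly random subset of $G$. There are at most $n^{2j}$ pairs of sequences with at least $j^2/2$ distinct products. The probability that $T$ contains all the products of one such pair is at most
$$
n^{2j}2^{-j^2/2}\le2^{-j}<\tfrac12.
$$
Since $P(|T|\ge n/2)\ge1/2$, a suitable $T$ exists.

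**Step 2:** We construct the class and bound the mistakes, using replicated secret sharing (Ito et al., 1987). Let $T=\{t_1,\dots,t_q\}$ arrive first, in this order, and put $P_{g,i}=\{gt_1,\dots,gt_i\}$. For $w\in\{0,1\}^{G\times\{1,\dots,q\}}$ and $v\in G$, define
$$
x_v(w)=\Big(v,\ (w_{g,i})_{(g,i):\,v\notin P_{g,i}}\Big),\qquad
y_v(w)=\sum_{(g,i):\,gt_i=v}w_{g,i}\pmod 2.
$$
Let $h_w$ be the indicator of $\{x_v(w):y_v(w)=1\}$, and let $\mathcal H$ consist of all $h_w$. The array $z_v=(x_v(w),y_v(w))$ is realized by $h_w$.

Draw $w$ uniformly and condition on $\gamma=g$. In round $i\le q$, neither the current feature nor any earlier example involves the bit $w_{g,i}$. Flipping this bit flips the current label. Every learner therefore makes at least $q/2\ge n/4$ mistakes on average over $w$, and hence for some $w$.

**Step 3:** We show that the VC dimension is less than $2m$. Suppose that $2m$ points are shattered. Some $h_w$ equals one on all of them, so they are the points $x_v(w)$, $v\in S$, for a set $S\subseteq G$ of size $2m$.

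Fix $s\in S$. Some $h_{w'}$ equals one on all these points except $x_s(w)$. Then $x_v(w')=x_v(w)$ for $v\in S\setminus\{s\}$. Thus every index $(g,i)$ at which $w$ and $w'$ differ satisfies $S\setminus\{s\}\subseteq P_{g,i}$. Moreover, $(x_s(w'),y_s(w'))\ne(x_s(w),y_s(w))$. Hence one of these indices, say $(g_s,i_s)$, satisfies $s\notin P_{g_s,i_s}$ or $s=g_st_{i_s}$.

It follows that $g_s^{-1}(S\setminus\{s\})\subseteq T$, and that $g_s^{-1}s$ is the last site of $g_s^{-1}S$ to arrive. The second property shows that $g_s$ determines $s$, so the elements $g_s$ are distinct. Split $S$ into halves $S_1$ and $S_2$. The sets $A=\{g_s^{-1}:s\in S_1\}$ and $B=S_2$ have size $m$ and satisfy $AB\subseteq T$. This contradicts Step 1. ∎
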